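# Maximum Likelihood Training of Latent Variable Models with a Dimension-Free Number of Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle methods for marginal maximum likelihood estimation are derived from a free energy which is infinite at every finite set of particles. We construct a replacement in which the entropy term is an explicit convex quadratic function of the particles. However the particles are optimized, the resulting objective gives a lower bound on the expected log-likelihood, up to a small smoothing correction. For every model whose log-density has a bounded Hessian, its minimum is accurate to $O(\varepsilon)$ nats per coordinate, with a number of particles that does not depend on the dimension. Neither statement requires log-concavity, a functional inequality, or a mixing time. For a class of multimodal models, we also show that the objective has essentially no spurious stationary points. For log-concave models it is convex, and coin betting minimizes the true free energy at rate $\tilde O(1/T)$, up to the approximation error, with finitely many particles and no learning rate. The number of particles is exponential in $\tilde O(1/\varepsilon)$.

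## 1 INTRODUCTION

A latent variable model specifies a density $\pi_\theta(z)=p_\theta(z,x)$ for data $x$ and latent variables $z\in\mathbb R^{d_z}$, given parameters $\theta\in\mathbb R^{d_\theta}$. Marginal maximum likelihood estimation (MMLE) asks for

$$\theta_*\in\arg\max_\theta\, p_\theta(x),\qquad p_\theta(x)=\int\pi_\theta(z)\,\mathrm dz,$$

together with the posterior $\mu_*=p_{\theta_*}(\cdot|x)$. Neal and Hinton (1998) showed that this pair minimizes a free energy $\mathcal F(\theta,\mu)$. Recent algorithms represent $\mu$ by particles, and update them together with $\theta$ (Kuntz et al., 2023).

Sharrock et al. (2024) used this viewpoint to bring a learning-rate free optimizer, coin betting, to MMLE. Their guarantee concerns an idealized algorithm with infinitely many particles. It also rests on an assumption about transport maps which they could not verify. They leave both issues open.

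Behind both issues is the fact that the particles have no objective of their own, because an empirical measure has infinite free energy. The usual substitutes fail in high dimension. Dropping the entropy gives joint maximization over $(\theta,z)$, which can be inconsistent (Neyman and Scott, 1948). Smoothing $N$ particles into a mixture (Gershman et al., 2012) adds at most $\log N$ to the entropy of one component, whereas the missing entropy is typically of order $d_z$. Importance weighting (Burda et al., 2016) typically needs exponentially many samples in $d_z$ (Chatterjee and Diaconis, 2018).

**Our contributions.** We show that a number of particles independent of the dimension can account for all but an arbitrarily small fraction of the entropy term, for any distribution. The particles are the leaves of a tree with frozen Gaussian increments, and moving a subtree incurs a quadratic cost.

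- The cost bounds the relative entropy of the particle law, even when the moves are chosen after seeing all of the noise. Conversely, every law can be reached, up to a slight smoothing, at nearly optimal cost (Theorem 1).
- Joint minimization over parameters and particles therefore solves MMLE for every smooth model, with a dimension-free number of particles (Theorem 2).
- Under a condition which allows exponentially many modes, the objective satisfies an approximate gradient dominance inequality (Theorem 3).
- For log-concave models, coin betting on this objective converges without a population limit, a gradient bound, or an assumption on transport maps (Theorem 4).

## 2 MAXIMUM LIKELIHOOD TRAINING WITH FINITELY MANY PARTICLES

**Notation.** We write $\gamma$ for the standard Gaussian measure in any dimension, and for its density. The symbols $G,G_0,G_1,\dots$ denote standard Gaussian vectors independent of everything else. We set $d=d_\theta+d_z$, and $C$ denotes a universal constant.

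### 2.1 The Free Energy

Let $V(\theta,z)=-\log\pi_\theta(z)$ and $W(\theta,z)=V(\theta,z)+\log\gamma(z)$. The free energy is

$$\mathcal F(\theta,\mu)=\int W(\theta,z)\,\mu(\mathrm dz)+\mathrm{KL}(\mu\|\gamma)=-\log p_\theta(x)+\mathrm{KL}(\mu\|p_\theta(\cdot|x)).\tag{1}$$

Its minimum is $\mathcal F_*=-\log p_{\theta_*}(x)$. A bound on $\mathcal F-\mathcal F_*$ thus controls both the likelihood gap and the error in the posterior. The integral in (1) can be evaluated on particles, so only $\mathrm{KL}(\mu\|\gamma)$ needs to be replaced.

### 2.2 A Free Energy for Finitely Many Particles

Fix an initial parameter $\theta_0$ and accuracy levels $\varepsilon\in(0,1]$ and $\eta\in(0,\frac14]$. Set

$$k=1+\Big\lceil\frac{\log(1/\eta)}{\log(1+\varepsilon)}\Big\rceil,\qquad b=\Big\lceil\frac{2k^2}{\eta\varepsilon^2}\Big\rceil,\qquad N=b^k.$$

Let $\Delta_1,\dots,\Delta_k$ be proportional to $(1+\varepsilon)^{-j}$, with sum $1-\eta$. Summing the geometric series shows that $\Delta_j\le\varepsilon$ for all $j$, and that $\Delta_k\le\eta$.

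Consider the tree whose nodes at level $j\le k$ are the words $v\in[b]^j$. Each node other than the root carries a noise vector $\xi_v\in\mathbb R^{d_z}$. Unless stated otherwise, these are independent standard Gaussians, drawn once. Each internal node carries a free variable $u_v\in\mathbb R^{d_z}$. Define positions by

$$y_\varnothing=0,\qquad y_{vc}=y_v+\Delta_ju_v+\sqrt{\Delta_j}\,\xi_{vc}\qquad(|v|=j-1,\ c\in[b]).\tag{2}$$

The *particles* are the $N$ leaves, $z^i=y_i$ for $i\in[b]^k$. We use the Hilbert norm

$$\|u\|^2=\sum_{j=1}^k\Delta_j\,b^{-(j-1)}\sum_{|v|=j-1}|u_v|^2,$$

and define the *particle free energy*

$$\mathcal F_N(\theta,u)=\frac1N\sum_iW(\theta,z^i)+Q(\theta,u),\qquad Q(\theta,u)=\frac{1+2\varepsilon}2\|u\|^2+\frac\varepsilon2|\theta-\theta_0|^2.\tag{3}$$

To compare (3) with (1), we must associate a distribution with the output of an optimizer. Given a random pair $(\theta,u)$ and an independent uniform leaf $I$, let

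$$\tilde\theta=\theta+\sqrt\eta\,G_0,\qquad\tilde z=z^I+\sqrt\eta\,G,\qquad\tilde\mu=\mathrm{Law}(\tilde z\mid\tilde\theta).$$

Thus $\tilde\mu$ is the law of a slightly perturbed particle, with $\xi$ integrated out. Our main result does not involve the model.

**Theorem 1.** *The following hold in all dimensions.*

*(a) Let $(\xi,\theta,u)$ have any joint law, and let $P$ be the law of $\xi$. Then*

$$\mathbb E\,\mathrm{KL}(\tilde\mu\|\gamma)\le\mathbb E\,Q(\theta,u)+\varepsilon\eta\,\mathrm{KL}(P\|\gamma).$$

*(b) Let $X\sim\mu$, where $\mathrm{KL}(\mu\|\gamma)<\infty$, and let $s=1-\eta-\Delta_k$. There is a random $u$, jointly distributed with a standard Gaussian $\xi$, such that every $z^i$ has the law of $\sqrt s\,X+\sqrt{\Delta_k}\,G$, and*

$$\mathbb E\|u\|^2\le2(1+\varepsilon)\,\mathrm{KL}(\mu\|\gamma).$$

*In particular, $\mathbb E\,Q(\theta_0,u)\le(1+5\varepsilon)\,\mathrm{KL}(\mu\|\gamma)$.*

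We prove this in App. A.1. The last term in (a) vanishes for Gaussian noise, and serves only to give high-probability bounds. If each $u_v$ depended only on the noise along the path to $v$, then (a) would follow from the chain rule for relative entropy. An optimizer sees all of the noise, however, and may exploit it. Part (a) says that a factor $1+2\varepsilon$ pays for this, in any dimension.

**Corollary 1.** *Suppose only that $W(\theta_0,\cdot)$ is measurable and grows at most exponentially. Then*

$$\mathbb E\inf_u\Big\{\frac1N\sum_i\mathbb E_GW(\theta_0,z^i+\sqrt\eta\,G)+Q(\theta_0,u)\Big\}\ge-\log p_{\theta_0}(x).$$

For smooth models the inner expectation can be dropped, and the bound is nearly tight. The Hessian condition below is Assumption 2 of Sharrock et al. (2024).

**Assumption 1.** *$V$ is $C^2$, with $\|\nabla^2V\|_{\mathrm{op}}\le M$. The likelihood is finite and has a maximizer $\theta_*$, and $\mathrm{KL}(\mu_*\|\gamma)<\infty$.*

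We measure the size of the problem and the accuracy by

$$S=d+|\theta_*-\theta_0|^2+\mathrm{KL}(\mu_*\|\gamma),\qquad\rho=\varepsilon+(M+1)\eta.$$

**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) Every square-integrable $(\theta,u)$, however it depends on $\xi$, satisfies*

$$\mathbb E\,\mathcal F(\tilde\theta,\tilde\mu)\le\mathbb E\,\mathcal F_N(\theta,u)+\tfrac12M\eta d.$$

*(b) The minimum satisfies $\mathcal F_*-\frac12M\eta d\le\mathbb E\inf\mathcal F_N\le\mathcal F_*+8\rho S$. Hence*

$$\mathbb E\,\mathcal F(\tilde\theta,\tilde\mu)-\mathcal F_*\le\mathbb E\big[\mathcal F_N(\theta,u)-\inf\mathcal F_N\big]+9\rho S.\tag{4}$$

*(c) With probability at least $1-\delta$, simultaneously for all $(\theta,u)$,*

$$\mathbb E_G\log p_{\theta+\sqrt\eta G}(x)\ge-\mathcal F_N(\theta,u)-\tfrac12M\eta d-\varepsilon\eta\log(1/\delta).$$

The proof is in App. A.2. Inequality (4) turns a guarantee for any Euclidean optimizer into a guarantee for MMLE. Part (c) applies even if the optimizer stops at a poor local minimum.

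**Remark 1.** Taking $\eta=\varepsilon/(4M+4)$ gives error $O(\varepsilon S)$ with

$$N=\exp\big(O\big(\varepsilon^{-1}\log^2\tfrac{M+2}{\varepsilon}\big)\big)$$

particles, for all $d_\theta$ and $d_z$. If $M$ is unknown, $\eta=\varepsilon/4$ gives error $O((M+1)\varepsilon S)$. Stam's inequality gives $\mathrm{KL}(\mu_*\|\gamma)\le\frac12\mathbb E_{\mu_*}|z|^2+\frac{d_z}2\log M$. Thus $S=O(d)$ when $M$ is bounded and the coordinates of $z$ and $\theta_*-\theta_0$ are of order one. Along such a sequence of models, the likelihood gap of the joint minimizer is $o(d)$ if $\varepsilon,\eta\to0$, however slowly.

### 2.3 Minimizing the Particle Free Energy using Gradient Descent

With respect to the norm $(|\theta|^2+\|u\|^2)^{1/2}$, the gradient of (3) is

$$\nabla_\theta\mathcal F_N=\frac1N\sum_i\nabla_\theta W(\theta,z^i)+\varepsilon(\theta-\theta_0),\qquad(\nabla_u\mathcal F_N)_v=\operatorname*{avg}_{i\succeq v}\nabla_zW(\theta,z^i)+(1+2\varepsilon)u_v,\tag{5}$$

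where the average is over the leaves below $v$. As in Stein variational gradient descent (SVGD), each particle is driven by a kernel average of scores. Here the kernel depends on the labels of the particles rather than their positions. A pull towards the initial positions takes the place of the repulsive term.

Since $\mathcal F_N$ is smooth and bounded below, gradient descent with backtracking decreases it at every step, and finds a point with $\|\nabla\mathcal F_N\|^2=O(1/T)$ in $T$ steps. Such a point is useful under the following condition. Let

$$\Phi_t(\theta,y)=\log\mathbb E\,e^{-W(\theta,\,y+\sqrt tG)},$$

so that $\Phi_0=-W$ and $\Phi_1(\theta,0)=\log p_\theta(x)$.

**Assumption 2.** *There is $\Lambda\ge1$ such that $\Phi_t$ is finite and $C^2$, with $\|\nabla^2\Phi_t\|_{\mathrm{op}}\le\Lambda$, for all $t\in[0,1]$.*

**Theorem 3.** *Under Assumptions 1 and 2, there are constants $c_\Lambda,C_\Lambda>0$, depending only on $\Lambda$, with the following property. If $\varrho:=\varepsilon+k^2\eta\le c_\Lambda$, there is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le4S$ such that, almost surely, for all $(\theta,u)$,*

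$$\mathcal F_N(\theta,u)-\inf_{u'}\mathcal F_N(\theta,u')+|\nabla_\theta\log p_\theta(x)|^2\le C_\Lambda\big(\|\nabla\mathcal F_N(\theta,u)\|^2+\varrho\,\Gamma+\varrho^2|\theta-\theta_0|^2\big).$$

We prove this in App. A.3. At a stationary point, the particles are nearly globally optimal for the current $\theta$, and $\theta$ is nearly stationary for the true likelihood. This is a finite-particle counterpart of the gradient dominance condition assumed by Sharrock et al. (2024, App. A).

### 2.4 Minimizing the Particle Free Energy using Coin Betting

**Assumption 3.** *$V$ is convex.*

By the Cauchy-Schwarz inequality, the linear part of the map $u\mapsto(z^i)_i$ has norm at most one, where the particles carry the norm $(\frac1N\sum_i|z^i|^2)^{1/2}$. Hence $Q$ dominates the concave term $\log\gamma$ in $W$. Under Assumptions 1 and 3, $\mathcal F_N$ is therefore convex and $(M+3)$-smooth.

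We apply the Krichevsky-Trofimov bettor of Orabona and Pál (2016) to $\omega=(\theta-\theta_0,u)$. Following Levy (2017) and Orabona (2023), the coin outcomes are normalized gradients.

> **Algorithm 1: Tree Coin EM**
>
> 1. Draw $\xi$.
> 2. For $t=1,\dots,T$, compute
> $$\omega_t=\frac{\sum_{l<t}c_l}t\Big(1+\sum_{l<t}\langle c_l,\omega_l\rangle\Big),\qquad g_t=\nabla\mathcal F_N(\omega_t),\qquad c_t=-\frac{g_t}{\|g_t\|}.$$
> If $g_t=0$, return $\omega_t$.
> 3. Return the average $\bar\omega$ of the $\omega_t$, with weights proportional to $1/\|g_t\|$.

**Theorem 4.** *Under Assumptions 1 and 3, the output $(\theta,u)$ of Algorithm 1 satisfies, for all $T\ge1$,*

$$\mathbb E\,\mathcal F(\tilde\theta,\tilde\mu)-\mathcal F_*\le CS\Big(\rho+\frac{(M+1)\log(TS)}T\Big).$$

*The same bound holds for $\mathbb E[\log p_{\theta_*}(x)-\log p_\theta(x)]$.*

The proof is in App. A.4.

**Computational Complexity.** Evaluating (5) takes $N$ gradients of the model and two passes through the tree, which cost $O(Nd)$ operations.

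## 3 RELATED WORK

**Comparison with Sharrock et al. (2024).** Their Theorem 2 gives the rate $\tilde O(T^{-1/2})$ in the population limit, assuming convexity, bounded gradients, and a condition on transport maps. Theorem 4 controls the same functional with finitely many particles, assuming convexity and smoothness. It concerns a different algorithm, and makes no claim about Coin EM itself. Sharrock and Nemeth (2025) have since developed tuning-free step sizes for Wasserstein gradient flows, with guarantees at the level of distributions under geodesic convexity.

**Other particle methods.** Finite-particle bounds for Langevin-based MMLE are known under strong log-concavity (Akyildiz et al., 2023; Caprio et al., 2025); see also Sharrock and Akyildiz (2026). Where they apply, their dependence on the accuracy is polynomial, and so better than ours. SVGD has finite-particle rates in kernel Stein discrepancy (Banerjee et al., 2025), but it underestimates variances when $N$ is small relative to the dimension (Ba et al., 2022). These results concern particular dynamics. They do not supply an objective for the particles.

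**Entropy as a control cost.** Theorem 1(b) discretizes the representation of relative entropy due to Föllmer (1985); see also Boué and Dupuis (1998) and Lehec (2013). In machine learning, the control is usually a neural network (Tzen and Raginsky, 2019), which gives up convexity. Trees of sampled scenarios are standard in multistage stochastic programming. There, the sampled optimum is optimistically biased, and the standard bounds on the branching number grow with the dimension (Shapiro, 2006). Theorem 1(a) removes both features in our setting.

Its proof draws on information-theoretic generalization bounds (Xu and Raginsky, 2017; Bu et al., 2020), and on the device of perturbing the output with Gaussian noise (Neu et al., 2021). The proof of Theorem 3 adapts the decoupling argument for forward-backward stochastic differential equations (Delarue, 2002). Conditions like Assumption 2 appear in Bauerschmidt and Bodineau (2021).

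**Integration by optimization.** Hazan and Jaakkola (2012) approximate a discrete partition function by one randomly perturbed maximization over a tree of copies. The depth of their tree is the dimension. Barvinok and Samorodnitsky (2007) obtain coarser estimates from a single random linear objective, and Ermon et al. (2013) use random parity constraints, which are neither smooth nor convex. For convex potentials, the dimensional reduction of Parisi and Sourlas (1979) represents a Gibbs measure through a random elliptic equation (Albeverio et al., 2020). Giordano et al. (2024) freeze the noise in Gaussian variational inference, which gives a deterministic objective but retains the bias of the Gaussian family.

## 4 EXAMPLES

Consider observations $x=A\theta+Bz+\text{noise}$, where $z\sim\gamma$ and the noise coordinates are independent with density $e^{-\phi}$. If $\|A\|_{\mathrm{op}},\|B\|_{\mathrm{op}}\le1$ and $|\phi''|\le m$, then we can take $M=1+2m$. Theorem 2 then applies with a number of particles depending only on $m$ and $\varepsilon$, whatever the shape of $\phi$ and however $B$ couples the latent variables.

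**Toy hierarchical model.** Take $B=I$, $A=d_z^{-1/2}\mathbf 1$, Gaussian noise, bounded observations, and $\theta_0=0$. This is a reparameterization of the toy model of Kuntz et al. (2023). The likelihood gap is $|\theta-\theta_*|^2/4$, and $S=O(d_z)$. By Theorem 4, the fitted common mean $\theta/\sqrt{d_z}$ is within mean squared error $O(\rho+\log(TS)/T)$ of its maximum likelihood value.

**A multimodal model.** Suppose that $B$ is orthogonal and $|\phi'|\le m'$, as for Student noise. The posterior can then have exponentially many modes. Nevertheless, $\Phi_t$ is a sum of functions of the coordinates of $A\theta+By$, each with second derivative at most $m+m'^2$ in absolute value. Assumption 2 holds with $\Lambda=1+2(m+m'^2)$, so Theorem 3 applies in every dimension.

## 5 DISCUSSION

**Summary.** The free energy has a finite-particle version whose size is linear in the dimension. It bounds the likelihood, it is nearly tight for all smooth models, and it is convex for log-concave ones.

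**Limitations and Future Work.** The error is a fraction $\rho$ of the problem size, and $N$ is exponential in $\tilde O(1/\varepsilon)$. The construction is therefore not a practical algorithm at high accuracy, and we report no experiments. We do not know whether a convex penalty that is valid and tight for all smooth models can use polynomially many particles in $1/\varepsilon$. Finally, outside Assumptions 2 and 3, finding a global minimum of $\mathcal F_N$ may be computationally hard.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Proof of Theorem 1 and Corollary 1

Write $\mathsf D(Y|H)=\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y|H)\|\gamma)$, and $\mathsf D(Y)$ when there is no conditioning. This quantity is nonnegative, and it can only increase under further conditioning. It satisfies the chain rule $\mathsf D(Y,Y'|H)=\mathsf D(Y|H)+\mathsf D(Y'|Y,H)$.

We use the following result (Föllmer, 1985; Lehec, 2013).

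**Föllmer's formula.** *If $B$ is a Brownian motion on a filtered probability space and $a$ is progressively measurable, then*

$$\mathsf D\Big(B_1+\int_0^1a_t\,\mathrm dt\Big)\le\frac12\,\mathbb E\int_0^1|a_t|^2\,\mathrm dt.$$

*For every $\mu$ with $\mathrm{KL}(\mu\|\gamma)<\infty$, there is such a pair $(B,a)$ for which $B_1+\int_0^1a_t\,\mathrm dt\sim\mu$ and equality holds.*

The next lemma is the geometric Brascamp-Lieb inequality. We include Lehec's proof.

**Lemma 1.** *Let $L_nL_n^\top=I$ and $\lambda_n\ge0$, with $\sum_n\lambda_nL_n^\top L_n\preceq\beta I$. Then $\sum_n\lambda_n\mathsf D(L_nY)\le\beta\,\mathsf D(Y)$ for every random vector $Y$.*

*Proof.* Assume that $\mathsf D(Y)<\infty$, and take an optimal pair $(B,a)$ for $Y$. Each $L_nB$ is a Brownian motion, so $\mathsf D(L_nY)\le\frac12\mathbb E\int_0^1|L_na_t|^2\mathrm dt$. Multiply by $\lambda_n$ and sum. ∎

*Proof of Theorem 1(a).* We may assume that the right-hand side is finite.

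*Step 1: decomposition along a random path.* Let $I_j$ be the $j$th letter of $I$, let $v_j=I_1\cdots I_j$, and let $\tau=\eta/k$. For $j\in[k]$, define

$$Y_0=G_0+\frac{\theta-\theta_0}{\sqrt\eta},\qquad Y_j=G_j+\frac{\Delta_j\,u_{v_{j-1}}}{\sqrt\tau},\qquad X_j=\frac{\sqrt\tau\,Y_j+\sqrt{\Delta_j}\,\xi_{v_j}}{\sqrt{\tau+\Delta_j}}.$$

We realize the perturbation in $\tilde z$ as $G=k^{-1/2}\sum_{j=1}^kG_j$. Then $\tilde\theta=\theta_0+\sqrt\eta\,Y_0$ and $\tilde z=\sum_j\sqrt{\tau+\Delta_j}\,X_j$. Since $\sum_j(\tau+\Delta_j)=1$, this linear map sends $\gamma$ to $\gamma$.

Let $H_j$ consist of $v_{j-1}$, the vectors $Y_0,\dots,Y_{j-1}$, and all $\xi_v$ with $|v|<j$. Then $H_j$ determines $X_1,\dots,X_{j-1}$. By data processing and the chain rule,

$$\mathbb E\,\mathrm{KL}(\tilde\mu\|\gamma)\le\mathsf D(X_1,\dots,X_k|Y_0)\le\sum_{j=1}^k\mathsf D(X_j|H_j,I_j).\tag{6}$$

*Step 2: one family of siblings.* Fix $j$. Let $\Xi=(\xi_{v_{j-1}c})_{c\in[b]}$, and let $X^c=(\sqrt\tau\,Y_j+\sqrt{\Delta_j}\,\Xi_c)/\sqrt{\tau+\Delta_j}$. The letter $I_j$ is uniform and independent of $(H_j,Y_j,\Xi)$, so

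$$\mathsf D(X_j|H_j,I_j)=\frac1b\sum_c\mathsf D(X^c|H_j).$$

Put $\alpha=1+1/\varepsilon$ and $\beta=(1+\varepsilon)b\tau/\Delta_j$. Our choice of $b$ gives $\beta\ge\alpha$. By Young's inequality, for all $y$ and $w=(w_c)_{c\in[b]}$,

$$\sum_c\frac{|\sqrt\tau\,y+\sqrt{\Delta_j}\,w_c|^2}{\tau+\Delta_j}+(\beta-\alpha)|w|^2\le\beta\big(|y|^2+|w|^2\big).$$

Lemma 1, applied conditionally on $H_j$, therefore yields

$$\sum_c\mathsf D(X^c|H_j)+(\beta-\alpha)\,\mathsf D(\Xi|H_j)\le\beta\,\mathsf D(\Xi|H_j)+\beta\,\mathsf D(Y_j|\Xi,H_j).$$

Step 3 shows that $\mathsf D(\Xi|H_j)$ is finite. Hence

$$\mathsf D(X_j|H_j,I_j)\le\frac\alpha b\,\mathsf D(\Xi|H_j)+\frac{(1+\varepsilon)\tau}{\Delta_j}\,\mathsf D(Y_j|\Xi,H_j).\tag{7}$$

*Step 3: the two terms.* Given $(\xi,\theta,u,I)$, the vectors $Y_0,\dots,Y_k$ are independent Gaussians with identity covariance. Conditioning further on these variables gives

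$$\mathsf D(Y_j|\Xi,H_j)\le\frac{\Delta_j^2}{2\tau}\,\mathbb E|u_{v_{j-1}}|^2.\tag{8}$$

Now expand $\mathsf D(\xi,Y_0,\dots,Y_{j-1}|v_{j-1})$ by the chain rule in two ways. If the vectors in $H_j$ are revealed first and $\Xi$ next, then $\mathsf D(\Xi|H_j)$ is one of the nonnegative terms. If $\xi$ is revealed first, the first term is $\mathrm{KL}(P\|\gamma)$, and the others are bounded as in (8). Since $\Delta_l\le1$, this gives

$$\mathsf D(\Xi|H_j)\le\mathrm{KL}(P\|\gamma)+\frac{\mathbb E|\theta-\theta_0|^2+k\,\mathbb E\|u\|^2}{2\eta}.\tag{9}$$

Substitute (7)–(9) into (6). Since $k\alpha/b\le\varepsilon\eta/k$,

$$\mathbb E\,\mathrm{KL}(\tilde\mu\|\gamma)\le\frac{1+\varepsilon}2\,\mathbb E\|u\|^2+\frac\varepsilon2\,\mathbb E\|u\|^2+\frac\varepsilon2\,\mathbb E|\theta-\theta_0|^2+\varepsilon\eta\,\mathrm{KL}(P\|\gamma).\qquad∎$$

*Proof of Theorem 1(b).* Note that $s=\Delta_1+\dots+\Delta_{k-1}$. By Föllmer's formula and Brownian scaling, there is a pair $(B,a)$ on $[0,s]$ such that $B_s+\int_0^sa_t\,\mathrm dt$ has the law of $\sqrt s\,X$, and $\mathbb E\int_0^s|a_t|^2\mathrm dt=2\,\mathrm{KL}(\mu\|\gamma)$.

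Divide $[0,s]$ into consecutive intervals of lengths $\Delta_1,\dots,\Delta_{k-1}$. Let $\sqrt{\Delta_j}\,\zeta_j$ and $R_j$ be the increments of $B$ and of $\int a_t\,\mathrm dt$ over the $j$th interval. Then $\zeta_j$ is standard Gaussian and independent of $(\zeta_l,R_l)_{l<j}$.

We fill the tree level by level. At the nodes $v$ of level $j<k$, draw pairs $(\xi_v,R_v)$ independently given the earlier levels. Each pair follows the conditional law of $(\zeta_j,R_j)$, given the values at its ancestors. At the leaves, draw fresh standard Gaussians. Given all earlier levels, the $\xi_v$ at any level are independent standard Gaussians, so $\xi\sim\gamma$.

Apply the drift with a delay of one level: set $u_\varnothing=0$, and $u_v=R_v/\Delta_{j+1}$ for $|v|=j\in[k-1]$. By (2), each $z^i$ has the law of $B_s+\int_0^sa_t\,\mathrm dt+\sqrt{\Delta_k}\,G$. By the Cauchy-Schwarz inequality,

$$\mathbb E\|u\|^2=\sum_{j<k}\frac{\mathbb E|R_j|^2}{\Delta_{j+1}}=(1+\varepsilon)\sum_{j<k}\frac{\mathbb E|R_j|^2}{\Delta_j}\le2(1+\varepsilon)\,\mathrm{KL}(\mu\|\gamma).$$

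Finally, $(1+2\varepsilon)(1+\varepsilon)\le1+5\varepsilon$. ∎

*Proof of Corollary 1.* The expression in braces is continuous in $u$ and integrable in $\xi$. Enumerate the points with rational coordinates, and let $u$ be the best of the first $n$. Take $\theta=\theta_0$, so that $\tilde\mu=\mathrm{Law}(\tilde z)$. By Theorem 1(a) and (1), the expected value at $u$ is at least $\mathcal F(\theta_0,\tilde\mu)\ge-\log p_{\theta_0}(x)$. Let $n\to\infty$ and use monotone convergence. ∎

### A.2 Proof of Theorem 2

Let $X\sim\mu_*$ and $K=\mathrm{KL}(\mu_*\|\gamma)$. The Donsker-Varadhan inequality, applied to $|z|^2/4$, gives $\mathbb E|X|^2\le4K+2d_z\le4S$. Since $\nabla V$ grows at most linearly, integration by parts gives

$$\mathbb E\nabla_zV(\theta_*,X)=0,\qquad\mathbb E\langle\nabla_zV(\theta_*,X),X\rangle=d_z.$$

Also $\mathbb E\nabla_\theta V(\theta_*,X)=0$, because $\theta_*$ minimizes $\mathcal F(\cdot,\mu_*)$. It follows that $|\nabla V(\theta_*,z)|\le M\,\mathbb E|z-X|$, and hence

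$$|\nabla W(\theta_*,z)|\le(M+1)\big(|z|+2\sqrt S\big).\tag{10}$$

*Part (a).* Since $\nabla^2W\preceq MI$, we have $\mathbb E\,W(\tilde\theta,\tilde z)\le\mathbb E\,W(\theta,z^I)+\frac12M\eta d$. Adding Theorem 1(a) gives, for any law $P$ of the noise with finite relative entropy,

$$\mathbb E\,\mathcal F(\tilde\theta,\tilde\mu)\le\mathbb E\,\mathcal F_N(\theta,u)+\tfrac12M\eta d+\varepsilon\eta\,\mathrm{KL}(P\|\gamma).\tag{11}$$

Take $P=\gamma$.

*Part (b).* The lower bound follows from (a), by the argument used for Corollary 1. For the upper bound, let $u_*$ be given by Theorem 1(b) for $\mu_*$. We have $1-\sqrt s\le2\eta$ and $\mathbb E\langle\nabla_zW(\theta_*,X),X\rangle=d_z-\mathbb E|X|^2$. A Taylor expansion around $X$ gives

$$\begin{aligned}\mathbb E\,W(\theta_*,z^i)-\mathbb E\,W(\theta_*,X)&\le2\eta\,\mathbb E|X|^2+\tfrac M2\big(4\eta^2\,\mathbb E|X|^2+\eta d_z\big)\\&\le(M+1)\eta\big(2\,\mathbb E|X|^2+\tfrac12d_z\big)\le8(M+1)\eta S.\end{aligned}$$

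Moreover, $\mathbb E\,Q(\theta_*,u_*)\le K+5\varepsilon S$ and $\mathcal F_*=\mathbb E\,W(\theta_*,X)+K$. Thus

$$\mathbb E\,\mathcal F_N(\theta_*,u_*)\le\mathcal F_*+8\rho S,\qquad|\theta_*-\theta_0|^2+\mathbb E\|u_*\|^2\le4S.\tag{12}$$

This proves the upper bound. Combining it with (a) gives (4).

*Part (c).* The function $-\log p_\theta(x)$ lies between $\mathcal F_*$ and $\mathcal F(\theta,\gamma)$, so it grows at most quadratically. Both sides of the claimed inequality are therefore continuous, and it suffices to consider rational points.

Let $E_n$ be the event that the inequality fails at one of the first $n$ rational points, and suppose that $\mathbb P(E_n)>0$. Let $P$ be the law of $\xi$ given $E_n$, and let $(\theta,u)$ be the first point of failure. Then $\mathrm{KL}(P\|\gamma)=-\log\mathbb P(E_n)$. By (1) and (11), $\log(1/\delta)<-\log\mathbb P(E_n)$. Hence $\mathbb P(E_n)<\delta$ for all $n$, and the claim follows as $n\to\infty$. ∎

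### A.3 Proof of Theorem 3

Throughout, $\lesssim$ hides constants depending only on $\Lambda$. We may take $M=\Lambda+1$ and $c_\Lambda\le1/(2\Lambda)$. The standard functional inequalities used below can be found in Bakry et al. (2014).

Let $h_j=\nabla\Phi_{\Delta_{j+1}+\dots+\Delta_k}$, so that $h_k=-\nabla W$ and $h_0=\nabla\Phi_{1-\eta}$. A superscript $y$ denotes the latent component of a vector. For a family $(a_v)$ indexed by nodes, $\langle a\rangle_j$ is its root mean square over level $j$. We write $y^0_v$ for the positions when $u=0$.

*Step 1: one time step.* Suppose that $\Lambda\Delta\le\frac12$ and $t+\Delta\le1$. We claim that, for all $w\in\mathbb R^{d_z}$,

$$\big|\mathbb E\nabla\Phi_t(\theta,y+\Delta w+\sqrt\Delta G)-\nabla\Phi_{t+\Delta}(\theta,y)\big|\le\Lambda\Delta\,|w-\nabla_y\Phi_{t+\Delta}(\theta,y)|+\Lambda^2\Delta^{3/2}\sqrt{2d}.\tag{13}$$

Let $\nu\propto e^{\Phi_t(\theta,\cdot)}\mathcal N(y,\Delta I)$. Then $\nabla\Phi_{t+\Delta}(\theta,y)=\int\nabla\Phi_t(\theta,\cdot)\,\mathrm d\nu$. Call its latent component $a$.

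The measure $\nu$ is $\frac1{2\Delta}$-strongly log-concave, so its total variance is at most $2\Delta d$. Its Fisher information relative to $\mathcal N(y+\Delta a,\Delta I)$ is $\int|\nabla_y\Phi_t-a|^2\mathrm d\nu\le2\Lambda^2\Delta d$. The Gaussian log-Sobolev and Talagrand inequalities bound the squared 2-Wasserstein distance between these measures by $2\Lambda^2\Delta^3d$. Since $\nabla\Phi_t$ is $\Lambda$-Lipschitz, (13) follows.

*Step 2: sampling error.* For $|v|=j-1$, let

$$m_v(\theta,y)=\Big|\frac1b\sum_ch_j(\theta,y+\sqrt{\Delta_j}\,\xi_{vc})-\mathbb E\,h_j(\theta,y+\sqrt{\Delta_j}\,G)\Big|.$$

At a fixed point, $\sqrt b\,m_v/\Lambda$ is a 1-Lipschitz function of $\xi$ with mean at most $\sqrt d$. Gaussian concentration gives $\mathbb E\exp(bm_v^2/8\Lambda^2)\le2e^{d/4}$. Hence

$$\Gamma_v=\log\int\exp\big(bm_v^2/8\Lambda^2\big)\,\mathrm d\mathcal N\big((\theta_0,0),\eta I\big)$$

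is nonnegative, with $\mathbb E\Gamma_v\le d$.

Apply the Donsker-Varadhan inequality with the measure $\mathcal N((\theta,y),\eta I)$. Since $m_v$ is $2\Lambda$-Lipschitz in $(\theta,y)$, and $1/b\le\eta\varepsilon^2/k^2$, we obtain, for all $(\theta,y)$,

$$m_v(\theta,y)\lesssim\sqrt{\eta(\Gamma_v+d)}+\frac\varepsilon k\big(|\theta-\theta_0|+|y|\big).$$

Define

$$\Gamma=S+\langle y^0\rangle_k^2+\frac1k\sum_{j=0}^{k-1}\Big(\langle y^0\rangle_j^2+b^{-j}\sum_{|v|=j}\Gamma_v\Big),\qquad\mathcal E=\sqrt{\varrho\,\Gamma}+\varrho\,|\theta-\theta_0|.$$

Then $\mathbb E\Gamma\le4S$. Now fix $(\theta,u)$, and evaluate each $m_v$ at $(\theta,y_v+\Delta_ju_v)$. Since $\langle y+\Delta_ju\rangle_{j-1}\le\langle y^0\rangle_{j-1}+\|u\|$,

$$\sum_{j=1}^k\langle m\rangle_{j-1}\lesssim\mathcal E+\varepsilon\|u\|.\tag{14}$$

*Step 3: from the leaves to the root.* Let $r=\nabla_u\mathcal F_N(\theta,u)$, and set

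$$e_v=\operatorname*{avg}_{i\succeq v}h_k(\theta,z^i)-h_{|v|}(\theta,y_v),\qquad\sigma_v=u_v-h^y_{|v|}(\theta,y_v).$$

Then $e$ vanishes at the leaves, and (5) gives $\sigma_v=r_v+e_v^y-2\varepsilon u_v$. For $|v|=j-1$,

$$e_v=\frac1b\sum_ce_{vc}+\frac1b\sum_ch_j(\theta,y_{vc})-h_{j-1}(\theta,y_v).$$

By (13) and $\Delta_j\le\varepsilon$,

$$(1-\Lambda\Delta_j)\langle e\rangle_{j-1}\le\langle e\rangle_j+\langle m\rangle_{j-1}+\Lambda\Delta_j\big(\langle r\rangle_{j-1}+2\varepsilon\langle u\rangle_{j-1}+\Lambda\sqrt{2\varepsilon d}\big).$$

Iterating, and using (14) and $\prod_j(1-\Lambda\Delta_j)^{-1}\le e^{2\Lambda}$, we find

$$\max_j\langle e\rangle_j+\|\sigma\|\lesssim\|r\|+\mathcal E+\varepsilon\|u\|.\tag{15}$$

*Step 4: from the root to the leaves.* Let $u'$ be a second configuration with the same $\theta$, and mark its quantities with primes. Then $|u_v-u_v'|\le\Lambda|y_v-y_v'|+|\sigma_v-\sigma_v'|$. By (2),

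$$\langle y-y'\rangle_j\le(1+\Lambda\Delta_j)\langle y-y'\rangle_{j-1}+\Delta_j\langle\sigma-\sigma'\rangle_{j-1}.$$

Iterating, and using (15),

$$\|u-u'\|\lesssim\|\sigma-\sigma'\|\lesssim\|r\|+\|r'\|+\mathcal E+\varepsilon\big(\|u\|+\|u'\|\big).\tag{16}$$

Take $u'=0$. By (10) and the Lipschitz continuity of $\nabla W$, we have $\|r'\|\lesssim\sqrt\Gamma+|\theta-\theta_0|$. If $c_\Lambda$ is small enough, the term $\varepsilon\|u\|$ in (16) can be absorbed on the left. This gives $\|u\|\lesssim\|r\|+\sqrt\Gamma+|\theta-\theta_0|$, and so $\varepsilon\|u\|\lesssim\|r\|+\mathcal E$ for every $u$. Thus (15) and (16) become

$$|e_\varnothing|\lesssim\|r\|+\mathcal E,\qquad\|u-u'\|\lesssim\|r\|+\|r'\|+\mathcal E.\tag{17}$$

*Step 5: conclusion.* By Theorem 2, $\mathcal F_N$ is almost surely bounded below. By Ekeland's principle, $\mathcal F_N(\theta,\cdot)$ has a minimizing sequence along which its gradient tends to zero. This function is $(\Lambda+3)$-smooth. Applying (17) with $u'$ in that sequence gives

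$$\mathcal F_N(\theta,u)-\inf_{u'}\mathcal F_N(\theta,u')\lesssim\|r\|^2+\mathcal E^2.$$

Finally, $\nabla_y\Phi_1(\theta_*,0)$ is the mean of $\mu_*$, so $|\nabla_y\Phi_1(\theta,0)|\lesssim\sqrt S+|\theta-\theta_0|$. Apply (13) with $t=1-\eta$, $\Delta=\eta$ and $w=y=0$. Since $h_0$ is $\Lambda$-Lipschitz, this gives $|\nabla\Phi_1(\theta,0)-h_0(\theta,0)|\lesssim\mathcal E$. By (5) and (17),

$$|\nabla_\theta\log p_\theta(x)|\lesssim|\nabla_\theta\mathcal F_N|+\varepsilon|\theta-\theta_0|+|e_\varnothing|+\mathcal E\lesssim\|\nabla\mathcal F_N\|+\mathcal E.\qquad∎$$

### A.4 Proof of Theorem 4

Write $L=M+3$ and $J=\mathcal F_N-\inf\mathcal F_N$. For outcomes of norm at most one in a Hilbert space, Corollary 5 of Orabona and Pál (2016) gives, for every $\omega$,

$$\frac1T\sum_{t=1}^T\langle c_t,\omega-\omega_t\rangle\le R(\omega):=\|\omega\|\sqrt{\frac{\log(1+24T^2\|\omega\|^2)}T}+\frac1T.$$

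Smoothness gives $\|g_t\|^2\le2LJ(\omega_t)$, and therefore $\|g_t\|R(\omega)\le\frac12J(\omega_t)+LR(\omega)^2$. By convexity,

$$\sum_t\frac{J(\omega_t)-J(\omega)}{\|g_t\|}\le TR(\omega)\le\sum_t\frac{\frac12J(\omega_t)+LR(\omega)^2}{\|g_t\|}.$$

Rearranging and using Jensen's inequality,

$$J(\bar\omega)\le2J(\omega)+2LR(\omega)^2\qquad\text{for all }\omega.\tag{18}$$

If the algorithm stops early, its output is a minimizer, and (18) still holds.

We now choose the comparator. Let $\ell=\log(TS)\ge\log2$ and $\lambda=L\ell/T$, and let $\omega^\circ$ minimize $J+\lambda\|\cdot\|^2$. Comparing with $(\theta_*-\theta_0,u_*)$, and using (12) and Theorem 2(b),

$$\mathbb E\,J(\omega^\circ)+\lambda\,\mathbb E\|\omega^\circ\|^2\le9\rho S+4\lambda S.\tag{19}$$

To handle the logarithm in $R$, let $\omega'=(\theta_*-\theta_0,0)$. Strong convexity gives

$$\|\omega^\circ\|\le2\|\omega'\|+\frac{\|\nabla\mathcal F_N(\omega')\|}{2\lambda}.$$

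At $\omega'$, each particle has law $\mathcal N(0,(1-\eta)I)$. Hence (5) and (10) imply that $\mathbb E\|\omega^\circ\|^4\le CT^4S^2$.

For $a,q\ge0$ and $q_0>0$, we have $q\log(1+aq)\le q\log(1+aq_0)+q^2/q_0$. Taking $q=\|\omega^\circ\|^2$, $a=24T^2$ and $q_0=T^4S$ gives

$$L\,\mathbb E\,R(\omega^\circ)^2\le C\lambda\big(\mathbb E\|\omega^\circ\|^2+S\big).$$

Together with (18) and (19), this shows that $\mathbb E\,J(\bar\omega)\le CS(\rho+\lambda)$. The bettor's wealth at most doubles in each round, so $\bar\omega$ is bounded and (4) applies. This proves the first claim.

By Prékopa's theorem, $-\log p_\theta(x)$ is convex in $\theta$. Jensen's inequality and (1) then give

$$-\mathbb E\log p_\theta(x)\le-\mathbb E\log p_{\tilde\theta}(x)\le\mathbb E\,\mathcal F(\tilde\theta,\tilde\mu),$$

which proves the second claim. ∎
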